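# When Does Barycentric Regression Return an Optimal Transport Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barycentric regression estimates an optimal transport (OT) map by solving a discrete transport problem and regressing the resulting targets on the source points. The targets are cyclically monotone, but the regression does not use this fact. We ask when the fitted map is nevertheless an OT map onto its own image, and answer at the population level in every dimension $d\ge2$.

The Jacobian penalty preserves optimality for all targets if and only if the source is an isotropic Gaussian. With a spatial weight in the penalty, exactly three families of sources are possible: Gaussian laws, Student laws, and beta laws on ellipsoids. Each determines its weight up to a constant. We also classify all compact self-adjoint linear smoothers that preserve optimality on a bounded domain, which covers kernel ridge regression. The Lipschitz constraint preserves optimality for no source, and in dimension three it can turn a linear OT map into any rotation other than a half-turn. On a cube, even monotonicity fails for a general class of convex regularizers. On a ball, adding one term to the Jacobian penalty gives an estimator that is an OT map for every sample and retains the known convergence rate.

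## 1 Introduction

Many maps carry one probability distribution to another. Optimal transport singles out the one with the least quadratic cost, which is the gradient of a convex function. This structure is often the reason for using the OT map: it prevents crossings between paths and makes the map a multivariate quantile function. It is therefore natural to ask whether an estimator of the OT map shares it.

**Related work.** Minimax rates for OT maps were established in [2, 3], and regression on barycentric targets was proposed in [4, 5]. Kim, Kong and Kim [1] recently introduced BROT, which regresses on the targets of the unregularized plan. They analyze it under a Lipschitz constraint and implement it with a Jacobian penalty. When the OT map is bi-Lipschitz and the constraint is loose enough, BROT attains the minimax rate up to logarithms. Their result does not describe the fit when the regularizer is active at the population level.

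Other methods enforce optimality through convex potentials or shape constraints [3, 6–10], or encourage it by penalizing the Monge gap [11]. For diffusion and rectified flows, counterexamples to automatic optimality are known [12, 13]. We know of no corresponding study of regression.

On the analytic side, it is classical that the Ornstein–Uhlenbeck semigroup commutes with differentiation up to a factor [14]. This gives the Gaussian case of our sufficiency result. Janson and Tysk [15] studied diffusions that preserve convex scalar functions, whereas here the operator acts on each coordinate of a gradient. Diffusions with polynomial eigenfunctions were classified in two dimensions in [16, 17]. We assume no polynomial structure and derive it from optimality. We also use Eaton's characterization of spherical laws [18], the positivity theory of Gegenbauer expansions [19, 20], and Ballantine's theorem on products of positive definite matrices [21]. Such products have also been used to study compositions of Gaussian OT maps [22].

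**Our goal and proposed approach.** We study the following question: *for which sources and regularizers is the regression of every OT map again an OT map?* Our main device is to test the regression on targets supported on a line. For a linear regression rule, these tests force the rule to commute with conditioning on every linear function of the source, and very few sources allow this.

Our contributions are as follows.

- ⋄ **Classification of linear rules.** We determine all weighted Jacobian penalties that preserve optimality, with no smoothness assumption on the density or the weight. On bounded domains we do the same for all compact self-adjoint smoothers.
- ⋄ **Impossibility for nonlinear rules.** The Lipschitz constraint fails for every source, and we identify the isometries it can produce from linear OT maps on ellipsoids. On polytopes, including the cube of [1], the failure extends to general convex smoothness penalties.
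- ⋄ **An optimality-preserving penalty.** The classification yields a penalty on the ball whose minimizer is always an OT map, without a convexity constraint.

Section 2 fixes the setting, and Section 3 explains the idea and the proposed penalty. Section 4 states the results, Section 5 gives explicit examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** The dimension is $d\ge2$. The source $P$ has a finite second moment and a density $p$. The density vanishes outside an open convex set $\Omega$, and is bounded above and away from zero on compact subsets of $\Omega$.

**Optimal and monotone maps.** Write $\|\cdot\|_P$ for the $L^2(P)$ norm. Let $\mathsf{Opt}\subset L^2(P;\mathbb R^d)$ consist of the gradients of convex functions on $\Omega$. By Brenier's theorem, these are exactly the OT maps from $P$ to targets with finite second moment [23]. Let $\mathsf{Mon}\supset\mathsf{Opt}$ consist of the maps satisfying $\langle T(x)-T(y),x-y\rangle\ge0$ for $x,y$ in a set of full measure. Both are closed convex cones, since monotonicity and cyclical monotonicity pass to almost everywhere limits.

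**Barycentric regression and its limit.** Let $\widehat\Gamma=[\widehat\gamma_{ij}]$ be an OT plan between i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$. BROT fits the targets $\widetilde Y_i=n\sum_j\widehat\gamma_{ij}Y_j$ by regularized least squares. If $T_0$ is the OT map from $P$ to $Q$, the population version of this fit is

$$
\mathsf F(T_0):=\operatorname*{arg\,min}_{T}\ \|T-T_0\|_P^2+\alpha\,\mathcal J(T),\qquad \alpha>0. \tag{1}
$$

Here $\mathcal J:L^2(P;\mathbb R^d)\to[0,\infty]$ is proper, convex and lower semicontinuous. The minimizer is unique, and $\mathsf F$ is 1-Lipschitz [24]. Two choices of $\mathcal J$ are central.

- The *Lipschitz constraint* is zero on the set $\mathrm{Lip}_\lambda$ of $\lambda$-Lipschitz maps and infinite elsewhere.
- The *Jacobian penalty with weight $M$* is $\mathcal J_M(T)=\int\operatorname{tr}(DT\,M\,DT^\top)\,dP$ for $T\in H^1_{\rm loc}(\Omega)$, and is infinite otherwise.

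A *weight* is a measurable field of symmetric positive definite matrices such that $M$ and $M^{-1}$ are locally bounded in $\Omega$ and $\int\|M\|\,dP<\infty$. The penalty of [1] corresponds to $M=I$.

The next statement connects (1) to the constrained estimator.

**Proposition 2.1.** *Let $\Omega$ be bounded and $Q$ compactly supported. Suppose that classes $\Phi_{nm}\subset\mathrm{Lip}_\lambda$ approximate each member of $\mathrm{Lip}_\lambda$ uniformly as $n,m\to\infty$. Then, almost surely, least-squares fits of the barycentric targets over $\Phi_{nm}$ converge uniformly to the Lipschitz-constrained fit $\mathsf F(T_0)$.*

## 3 Optimality-Preserving Regression

**Definition 3.1.** A regression rule *preserves optimality* if it maps $\mathsf{Opt}$ into $\mathsf{Opt}$.

All rules considered here are continuous in $L^2(P)$. By Lemma A.3, a rule that fails to preserve optimality already fails for a smooth bi-Lipschitz $T_0$.

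### 3.1 Motivation and Idea

On the real line, both regularizers preserve optimality for every source. Indeed, suppose the fit $h$ of a nondecreasing $T_0$ satisfies $h(a)>h(z)>h(b)$ with $a<z<b$. If $T_0\le h(z)$ to the left of $z$, replace $h$ there by $\min\{h,h(z)\}$. Otherwise $T_0\ge h(z)$ to the right of $z$, and we replace $h$ there by $\max\{h,h(z)\}$. Either change lowers the loss without increasing $|h'|$.

In higher dimensions, consider $T_0(x)=h(u\cdot x)\,u$, where $u$ is a unit vector and $h$ is nondecreasing. Its fit has the form $g(x)\,u$, and such a map is monotone only if $g$ depends on $u\cdot x$ alone. The regression must therefore send ridge functions to ridge functions in every direction simultaneously.

### 3.2 Proposed Penalty

For $-1/(d-1)<c<1$ and $c\ne0$, define the probability density

$$
p_c(x)\propto\big(1-c+c\|x\|^2\big)^{-\frac1{2c}-\frac{d+1}2}
\quad\text{on }\ \Omega_c:=\{1-c+c\|x\|^2>0\}.
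$$

Let $p_0$ be the standard Gaussian density on $\Omega_0=\mathbb R^d$. For $c>0$, $p_c$ is a Student density with finite variance. For $c<0$, it is a dilation of the beta density proportional to $(1-\|x\|^2)^a$ on the unit ball, with $a>-1$.

We call the law of $\mu+\Sigma^{1/2}X$, where $X\sim p_c$ and $\Sigma\succ0$, a *Pearson source*. Its *natural weight* is

$$
M(x)=(1-c)\,\Sigma+c\,(x-\mu)(x-\mu)^\top. \tag{2}
$$

For the uniform law on the unit ball, $c=-1/(d+1)$ and $\Sigma=I/(d+2)$. Up to a constant, the penalty is then

$$
\mathcal J(T)=\int\Big(\|DT(x)\|_F^2-\|DT(x)\,x\|^2\Big)\,dP(x). \tag{3}
$$

This requires no additional differentiation. With a Gaussian probe $v$ and $g=\nabla_x\langle v,T(x)\rangle$ as in [1], one replaces $\|g\|^2$ by $\|g\|^2-\langle g,x\rangle^2$.

## 4 Theoretical Study: Classification

We begin with the regularizer used in practice.

**Theorem 4.1 (Jacobian penalties).** *Fix $\alpha>0$ and a weight $M$, and let $\mathcal J=\mathcal J_M$. The following are equivalent.*

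1. *$\mathsf F$ preserves optimality.*
2. *$\mathsf F(\mathsf{Opt})\subset\mathsf{Mon}$.*
3. *$P$ is a Pearson source and $M$ is almost everywhere a constant multiple of its natural weight.*

*In particular, the unweighted penalty preserves optimality if and only if $P=\mathcal N(\mu,\sigma^2I)$ for some $\mu$ and $\sigma>0$.*

One might hope that a nonlocal rule would do better. A *linear smoother* is a compact self-adjoint operator $K$ on $L^2(P)$, applied to each output coordinate. This covers least squares on finitely many scalar features. It also covers ridge regression and early-stopped gradient flow with any bounded scalar kernel.

Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$ that are orthogonal in $L^2(P)$ to all polynomials of lower degree. Let $C_k^\nu$ denote the Gegenbauer polynomials. A law is *elliptical* if it is an affine image of a rotation-invariant law.

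**Theorem 4.2 (Linear smoothers).** *Let $\Omega$ be bounded. A linear smoother $K$ preserves optimality if and only if $K(\mathsf{Opt})\subset\mathsf{Mon}$. This holds if and only if $K=\sum_k\kappa_k\Pi_k$ and one of the following is true.*

1. *$\kappa_k=0$ for all $k\ge1$.*
2. *$P$ is elliptical, $\kappa_1>0$, and $\kappa_k=0$ for all $k\ge2$.*
3. *$P$ is an affine image of the beta law with exponent $a>-1$, and there is a finite positive measure $\sigma$ on $[-1,1]$ such that*

$$
\kappa_{k+1}=\int\frac{C_k^\nu(t)}{C_k^\nu(1)}\,d\sigma(t)\quad(k\ge0),\qquad \nu=a+1+\frac d2. \tag{4}
$$

In the first two cases every output is affine. Suppose that $p$ is bounded above and below, as in [1]. Then an optimality-preserving linear smoother with a non-affine output exists if and only if **$P$ is uniform on an ellipsoid**.

We next turn to nonlinear rules, starting with domains such as the cube.

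**Theorem 4.3 (Convex regularizers).** *Let $\Omega$ be the interior of a polytope, and let $p$ be bounded above and away from zero on $\Omega$. Suppose that the regularizer in (1) satisfies:*

- *$\mathcal J(OT)=\mathcal J(T)$ for every orthogonal matrix $O$;*
- *$\mathcal J(\varepsilon\,\mathrm{id})<\infty$ for some $\varepsilon>0$;*
- *$\mathcal J(T)<\infty$ implies $T\in H^1(\Omega)$.*

*Then, for every sufficiently small $\alpha$, some OT map has a fit that is not monotone.*

For a constraint, the value of $\alpha$ is irrelevant. The theorem covers the Lipschitz constraint, the Jacobian penalty and their sum. It also covers Hölder and Sobolev balls of higher order, defined with the Euclidean norm on outputs.

For the Lipschitz constraint, no choice of source restores optimality.

**Theorem 4.4 (Lipschitz constraint).** *Let $\mathsf F$ be the fit over $\mathrm{Lip}_\lambda$, where $\lambda>0$.*

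1. *For every source, there are a linear bi-Lipschitz map $T_*\in\mathsf{Opt}\cap\mathrm{Lip}_\lambda$, a function $v\in C_c^\infty(\Omega)$ and $c_0>0$ with the following property. For all small $t>0$, the map $T_t=T_*+t\nabla v$ is optimal and*
$$
\operatorname{dist}_{L^2(P)}\big(\mathsf F(T_t),\mathsf{Opt}\big)\ \ge\ c_0\,\|\mathsf F(T_t)-T_t\|_P\ >\ 0.
$$
2. *Let $R\ne I$ be orthogonal. There exist a uniform source on a centered ellipsoid and a matrix $A\succ0$ such that the fit of $x\mapsto Ax$ is $x\mapsto\lambda Rx$ if and only if*
$$
\det R=1,\qquad R\ne R^\top,\qquad \langle Rz,z\rangle>0\ \text{ for some }z.
$$

In part 1, a fixed fraction of the fitting error is a failure of optimality, however slightly the constraint binds. In dimension three, part 2 gives every rotation through an angle in $(0,\pi)$. By Proposition 2.1, these rotations are limits of the empirical estimator. There is no conflict with [1], whose constraint is chosen large enough to contain $T_0$.

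Finally, the penalty (3) gives an estimator for a known source, as in the estimation of multivariate quantiles.

**Corollary 4.5.** *Let $P$ be uniform on the unit ball, and let $\widetilde T_m$ be the OT map from $P$ to the empirical law of $Y_1,\dots,Y_m$. Let $\widehat T$ be the fit of $\widetilde T_m$ with the penalty (3). For every sample and every $\alpha>0$, $\widehat T$ is an OT map and is continuously differentiable in $\Omega$. If $d\ge3$ and $T_0=\nabla\phi_0$ with $\lambda^{-1}I\preceq\nabla^2\phi_0\preceq\lambda I$, then*

$$
\mathbb E\|\widehat T-T_0\|_P^2\le C_{d,\lambda}\,\big(m^{-2/d}+\alpha\big).
$$

## 5 Examples

In each example, $T_0(x)=Ax$ with $A\succ0$.

**Uniform source on a square.** Let $\Omega=(-1,1)^2$ and $M=I$. Solving the Neumann problem shows that the fit is $A\,(k(x_1),k(x_2))^\top$, where

$$
k(s)=s-\sqrt\alpha\,\frac{\sinh(s/\sqrt\alpha)}{\cosh(1/\sqrt\alpha)}.
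$$

At $(1,0)$, the symmetric part of its Jacobian has determinant $-A_{12}^2k'(0)^2/4$. Unless $A$ is diagonal, the fit is non-monotone for every $\alpha>0$.

**Gaussian source.** For $P=\mathcal N(0,\Sigma)$ and $M=I$, the fit is $A\Sigma(\Sigma+\alpha I)^{-1}x$. It is a gradient only when $A$ and $\Sigma$ commute. With the natural weight $M=\Sigma$, the fit is $Ax/(1+\alpha)$. The convergence experiment of [1] uses a truncated standard Gaussian, which is close to the only case in which the unweighted penalty preserves optimality.

**A rotation.** Let $P$ be uniform on the centered ellipse with covariance $\operatorname{diag}(9,1)$, and let $A=\begin{pmatrix}2&4\\4&14\end{pmatrix}$. The best 1-Lipschitz fit is exactly the rotation through $45^\circ$. Indeed, the matrix in criterion (11) below is $\sqrt2\begin{pmatrix}27&9\\9&5\end{pmatrix}-\operatorname{diag}(9,1)\succ0$.

## 6 Conclusion and Discussion

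We classified the Jacobian penalties and linear smoothers that preserve optimality, and showed that the Lipschitz constraint never does. Outside the exceptional cases, optimality must be imposed separately. For Pearson sources, the natural weight provides it automatically.

Our results concern the population objective with a fixed regularizer. They do not preclude consistency as the regularization vanishes. They also do not cover a fixed finite network, whose class is not convex, or a Jacobian penalty evaluated only at training points. It remains open whether, on a general bounded convex domain, a regularizer as in Theorem 4.3 can preserve optimality for all $\alpha$ when the source is not elliptical.

## Appendix A. Theoretical Studies

### A.1 Notations and Definitions

For a unit vector $u$, let $I_u=\{u\cdot x:x\in\Omega\}$. Let $\mathcal R_u\subset L^2(P)$ be the closed subspace of functions of $u\cdot x$. The orthogonal projection onto $\mathcal R_u$ is the conditional expectation $E_u$. Write $\mathcal P_k$ for the polynomials of degree at most $k$, and $V_k$ for the range of $\Pi_k$.

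For invertible $\Lambda$, the transformation $T\mapsto\Lambda^\top T(\mu+\Lambda\,\cdot)$ preserves optimality and monotonicity. Coordinatewise linear operators commute with multiplication by $\Lambda^\top$. Hence Theorems 4.1 and 4.2 are invariant under affine changes of the source variable, with $M$ replaced by $\Lambda^{-1}M(\mu+\Lambda\,\cdot)\Lambda^{-\top}$.

### A.2 Technical Lemmas

**Lemma A.1.** *If $g\,u\in\mathsf{Mon}$, then $g$ is almost everywhere a nondecreasing function of $u\cdot x$. Consequently, a bounded self-adjoint operator $K$ on $L^2(P)$ with $K(\mathsf{Opt})\subset\mathsf{Mon}$ commutes with every $E_u$.*

*Proof.* On a set $N$ of full measure, $u\cdot x<u\cdot y$ implies $g(x)\le g(y)$. Put $G(s)=\sup\{g(x):x\in N,\ u\cdot x<s\}$. For $x\in N$, the value $g(x)$ lies between $G(u\cdot x)$ and the right limit of $G$ at $u\cdot x$. Since $G$ has countably many jumps, the first claim follows.

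Bounded nondecreasing functions of $u\cdot x$ span a dense subspace of $\mathcal R_u$. Thus $K\mathcal R_u\subset\mathcal R_u$, and self-adjointness gives $KE_u=E_uK$. ∎

**Lemma A.2.** *Let $F(u,\cdot)$ be a homogeneous polynomial of degree $k$ in $u$ whose coefficients are distributions on $\Omega$. Suppose that $u_i\partial_jF=u_j\partial_iF$ for all $u,i,j$, with derivatives taken in $x$. Then*

$$
F(u,x)=\sum_{j=0}^k a_j(u)\,(u\cdot x)^j,
$$

*where $a_j$ is a homogeneous polynomial of degree $k-j$.*

The hypothesis holds whenever $F(u,\cdot)$ depends only on $u\cdot x$ for each unit $u$.

*Proof.* If $k=0$, then $\nabla F$ is parallel to every $u$, so $F$ is constant.

Let $k\ge1$. Setting $u_i=0$ and taking $j\ne i$ shows that $\partial_iF$ is divisible by $u_i$. By the hypothesis, the quotient $F_1$ does not depend on $i$, so $\nabla F=uF_1$. It has degree $k-1$ and satisfies $u_i\partial_jF_1=\partial_i\partial_jF=u_j\partial_iF_1$. By induction, $F_1=\sum_jb_j(u)(u\cdot x)^j$. Then $F-\sum_jb_j(u)(u\cdot x)^{j+1}/(j+1)$ has zero gradient in $x$, which proves the claim. ∎

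**Lemma A.3.** *Gradients of smooth strongly convex functions on $\mathbb R^d$, with bounded derivatives of each order at least two, are dense in $\mathsf{Opt}$. If $\Omega$ is bounded, so are gradients of polynomials that are convex on $\overline\Omega$.*

*Proof.* Extend a convex potential $\phi$ to a lower semicontinuous convex function on $\mathbb R^d$. Its Moreau envelopes have Lipschitz gradients. Wherever $\phi$ is differentiable, these gradients converge to $\nabla\phi$ and have norm at most $\|\nabla\phi\|$ [24]. They therefore converge in $L^2(P)$. Mollify and add $\varepsilon\|x\|^2$. For bounded $\Omega$, approximate the result by polynomials in $C^2(\overline\Omega)$. ∎

The next lemma is due to Ballantine [21]. We include a proof for completeness.

**Lemma A.4.** *Let $S$ be a real nonsymmetric matrix with $\det S>0$ and $z^\top Sz>0$ for some $z$. Then $S$ is a product of three symmetric positive definite matrices.*

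*Proof.* We first show by induction on $d$ that $S$ is congruent to a triangular matrix with positive diagonal. Let $H=(S+S^\top)/2$ and $\mathcal C=\{z:z^\top Hz>0\}$. For $z\in\mathcal C$, the restriction of the bilinear form $S$ to $Y_z=\{y:z^\top Sy=0\}$ has positive determinant. This settles $d=2$. For $d\ge3$, the restriction is nonsymmetric for all $z$ outside a proper subspace. It therefore suffices to find $z\in\mathcal C$ such that $Y_z$ meets $\mathcal C$, which is an open condition on $z$.

Suppose there is no such $z$. Then $H$ has exactly one positive eigenvalue, and $z^\top Sy>0$ for all $z,y$ in a component $\mathcal C_+$ of $\mathcal C$. If $Hz=0$, then $\pm z\in\overline{\mathcal C_+}$, so $z^\top S=0$ and $z=0$. Hence $H$ is invertible and $\mathcal C_+$ is a Lorentz cone.

For nonzero $y\in\partial\mathcal C_+$, the functional $z\mapsto z^\top Sy$ supports this cone at $y$. Thus $Sy$ is parallel to $Hy$. For $d\ge3$, the boundary of a Lorentz cone is not covered by finitely many proper subspaces, so $H^{-1}S$ is scalar. This makes $S$ symmetric, a contradiction.

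After rescaling the basis, $G^\top SG$ is triangular with distinct positive eigenvalues. It then equals $ZDZ^{-1}$ for a positive diagonal $D$. This is $BC$ with $B=ZDZ^\top$ and $C=(ZZ^\top)^{-1}$. Finally,

$$
S=(G^{-\top}BG^{-1})(GG^\top)(G^{-\top}CG^{-1}).\qquad∎
$$

### A.3 Proofs

#### Proof of Proposition 2.1

Up to a constant independent of $T$, the empirical objective equals $\int\|y-T(x)\|^2d\widehat\Gamma$. By stability and uniqueness of optimal plans [23, Theorem 5.20], $\widehat\Gamma$ converges weakly to $(\mathrm{id},T_0)_\#P$ almost surely. The minimizers are $\lambda$-Lipschitz and have bounded loss, so they are uniformly bounded and precompact in the uniform norm. Comparison with approximations of $\mathsf F(T_0)$ shows that every limit point minimizes $\|T-T_0\|_P$ over $\mathrm{Lip}_\lambda$. This minimizer is unique. ∎

#### Proof of Theorem 4.1

Let $\mathcal E(h,\zeta)=\int\nabla h^\top M\nabla\zeta\,dP$, with domain

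$$
\mathcal H=\{h\in L^2(P)\cap H^1_{\rm loc}(\Omega):\mathcal E(h,h)<\infty\}.
$$

This is a closed form, and $\mathcal H$ contains all Lipschitz functions. The rule $\mathsf F$ applies to each coordinate the self-adjoint resolvent $K$ defined by

$$
\langle Kk,\zeta\rangle_P+\alpha\,\mathcal E(Kk,\zeta)=\langle k,\zeta\rangle_P\qquad(\zeta\in\mathcal H).
$$

Clearly 1 implies 2.

**Condition 2 implies condition 3.** Normalize $P$ to have mean zero and identity covariance. By Lemma A.1, $E_u$ commutes with $K$. The spectral theorem then gives $E_u\mathcal H\subset\mathcal H$ and

$$
\mathcal E(h,\zeta)=\mathcal E(h,E_u\zeta)\qquad(h\in\mathcal H\cap\mathcal R_u,\ \zeta\in\mathcal H). \tag{5}
$$

*Step 1: the weight is quadratic.* Let $h=\arctan(u\cdot x)$. For bounded $\zeta\in\mathcal H$,

$$
\int\zeta\,\nabla h^\top M\nabla h\,dP=\mathcal E(h,h\zeta)-\tfrac12\mathcal E(h^2,\zeta).
$$

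By (5), the right side is unchanged when $\zeta$ is replaced by $E_u\zeta$. Hence $u^\top M(x)u$ is a function of $u\cdot x$. Lemma A.2 with $k=2$ gives, almost everywhere,

$$
M(x)=A+bx^\top+xb^\top+c\,xx^\top \tag{6}
$$

for a symmetric matrix $A$, a vector $b$ and a scalar $c$. We use this polynomial version of $M$. It is positive definite throughout $\Omega$, because $M^{-1}$ is locally bounded.

*Step 2: the drift is affine.* Fix $u$. Write $s=u\cdot x$ and $a(s)=u^\top Mu$, and let $\rho$ be the density of $u\cdot X$. The product $a\rho$ is locally bounded away from zero on $I_u$.

Let $\zeta\in C_c^\infty(\mathbb R^d)$ be supported in the slab $\mathcal S_u=\{x:u\cdot x\in I_u\}$. Then $E_u\zeta=z(s)$, where $z\in H^1(I_u)$ has compact support. Applying (5) to all Lipschitz functions of $s$ gives $az'=E_u[Mu\cdot\nabla\zeta]$. Since $\int z'\,ds=0$,

$$
\operatorname{div}\Big(\frac{p\,Mu}{a\rho}\Big)=0\quad\text{in distributions on }\mathcal S_u. \tag{7}
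$$

Inside $\Omega$, the field $V=Mu/a$ is smooth and $V\cdot\nabla s=1$. Choose local coordinates $(s,y)$ in which $V=\partial_s$, and write $dx=J\,ds\,dy$. Then $\partial_s\log J=\operatorname{div}V$, and (7) says that $pJ=\rho(s)\psi(y)$ for some $\psi$. As $\log(pJ)$ is locally bounded, so is $\log\rho$. Differentiating $\log(pJ)$ in $s$ and multiplying by $a$ gives, in distributions on $\Omega$,

$$
u\cdot\big(M\nabla\log p+\operatorname{div}M\big)=a\,\big(\log(a\rho)\big)'.
$$

The right side depends only on $s$. Lemma A.2 with $k=1$ yields $M\nabla\log p+\operatorname{div}M=\beta-\kappa x$ for a vector $\beta$ and a scalar $\kappa$. Hence $p$ is smooth in $\Omega$, and $a\rho$ is smooth and positive on $I_u$.

The product rule in (7) now gives $\operatorname{div}(pMu)=p\,u\cdot(\beta-\kappa x)$ on all of $\mathcal S_u$. Each $x\in\mathbb R^d$ belongs to $\mathcal S_u$ for a nonempty open set of directions: fix $x_0\in\Omega$ and take $u$ nearly orthogonal to $x-x_0$. These directions span $\mathbb R^d$, so

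$$
\operatorname{div}(pM)=p\,(\beta-\kappa x)\quad\text{in distributions on }\mathbb R^d. \tag{8}
$$

*Step 3: solving the equations.* Test (8) against $\chi(x/N)$ and $x_i\chi(x/N)$, where $\chi$ is a cutoff function, and let $N\to\infty$. This gives $\beta=0$ and $\int M\,dP=\kappa I$. Thus $\kappa>0$, and after rescaling $M$ we may take $\kappa=1$. Integrating (6) gives $A=(1-c)I$.

Put $\ell=b+cx$. From $\partial_kM=\ell e_k^\top+e_k\ell^\top$ we obtain

$$
\operatorname{div}M=(d+1)\ell,\qquad \nabla\log\det M=2M^{-1}\ell.
$$

Therefore $\omega:=M^{-1}x=-\nabla\log p-\frac{d+1}2\nabla\log\det M$ is a gradient on $\Omega$. Differentiating $M\omega=x$ gives

$$
D\omega=(1-\ell\cdot\omega)M^{-1}-M^{-1}\ell x^\top M^{-1}.
$$

Symmetry of $D\omega$ forces $bx^\top=xb^\top$ on $\Omega$, so $b=0$.

We have shown that $M=(1-c)I+cxx^\top$. Positive definiteness gives $c<1$ and $\Omega\subset\Omega_c$. The unnormalized function defining $p_c$ solves (8) on $\Omega_c$. Its ratio with $p$ is therefore constant there, since (8) gives $M\nabla(p/p_c)=0$. Integrability forces $c>-1/(d-1)$. This is condition 3.

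**Condition 3 implies condition 1.** We may take $p=p_c$ and $M=(1-c)I+cxx^\top$, absorbing constants into $\alpha$. Put $w=1-c+c\|x\|^2$, so that $Mx=wx$, and let

$$
Lh=p^{-1}\operatorname{div}(pM\nabla h)=\operatorname{tr}(M\nabla^2h)-x\cdot\nabla h.
$$

We claim that

$$
h\text{ Lipschitz and }h-\alpha Lh=k\in L^2(P)\text{ in distributions on }\Omega_c\quad\Longrightarrow\quad h=Kk. \tag{9}
$$

Choose radial cutoffs $\chi_N\in C_c^\infty(\Omega_c)$, eventually equal to one on each compact set, with $w\|\nabla\chi_N\|\le C(1+\|x\|)$. Functions of $Nw$ work for $c<0$, and functions of $\|x\|/N$ work for $c\ge0$. Test the equation against $\chi_N\zeta$, where $\zeta\in\mathcal H$. The error term $\int\zeta\,\nabla h^\top M\nabla\chi_N\,dP$ tends to zero by dominated convergence. This proves (9).

By closedness of $\mathsf{Opt}$, it suffices to consider the maps $T=\nabla\phi$ of Lemma A.3.

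*Case $c\ge0$.* The operator $L$ generates the diffusion

$$
dZ_t=-Z_t\,dt+\sqrt{2(1-c)}\,dB_t+\sqrt{2c}\,Z_t\,dW_t,
$$

where $B$ and $W$ are independent Brownian motions in $\mathbb R^d$ and $\mathbb R$. The solution started at $x$ is $Z_t^x=s_tx+Z_t^0$, with

$$
s_t=e^{\sqrt{2c}\,W_t-(1+c)t}>0,\qquad \mathbb Es_t=e^{-t}.
$$

Also $\sup_t\mathbb E\|Z_t^x\|^2\le\|x\|^2+d$. Define

$$
S(x)=\int_0^\infty\alpha^{-1}e^{-t/\alpha}\,\mathbb E\,T(s_tx+Z_t^0)\,dt.
$$

This map is Lipschitz. It is cyclically monotone, being an average of cyclically monotone maps. The backward Kolmogorov equation gives $S-\alpha LS=T$ in distributions. By (9), $KT=S\in\mathsf{Opt}$.

*Case $c<0$.* Let $\phi$ be a polynomial. The operator $I-\alpha L$ maps each $\mathcal P_k$ into itself and is injective there by (9). Hence $S=KT$ is a polynomial map. Differentiating $S-\alpha LS=\nabla\phi$ gives, entry by entry,

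$$
(1+\alpha-\alpha L')\,DS=\nabla^2\phi,\qquad L'=L+2c\,x\cdot\nabla=(wp)^{-1}\operatorname{div}(wpM\nabla\,\cdot\,).
$$

Suppose that a polynomial $g$ satisfies $(1+\alpha-\alpha L')g\ge0$ on $\Omega_c$. Multiply by $g_-wp$, where $g_-=\max\{-g,0\}$, and integrate by parts. The boundary term vanishes because $w^2p\to0$. We get $\int g_-^2wp=0$, so $g\ge0$.

Apply this to $g=\pm(\partial_iS_j-\partial_jS_i)$ and to $g=z^\top DS\,z$ for each $z\in\mathbb R^d$. Thus $DS$ is symmetric and positive semidefinite, and $S\in\mathsf{Opt}$.

Finally, (2) is a constant multiple of $I$ exactly when $c=0$ and $\Sigma$ is scalar. ∎

#### Proof of Theorem 4.2

Normalize $P$ to have mean zero and identity covariance. In Steps 1–3, assume that $K(\mathsf{Opt})\subset\mathsf{Mon}$.

*Step 1: $K$ acts by degree.* By Lemma A.1, we may apply Lemma A.2 to $F(u,\cdot)=K[(u\cdot x)^k]$. The coefficient $a_k$ is a constant $\kappa_k$. Powers of linear forms span the homogeneous polynomials, so $(K-\kappa_k)\mathcal P_k\subset\mathcal P_{k-1}$. Self-adjointness gives $K=\kappa_k$ on $V_k$. Polynomials are dense, so $K=\sum_k\kappa_k\Pi_k$.

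Applying $K$ to the identity shows that $\kappa_1\ge0$. Suppose that $\kappa_1=0$. For a univariate polynomial $g$ and large $C$, both maps $(C\,u\cdot x\pm g(u\cdot x))u$ are optimal. By Lemma A.1, $K[g(u\cdot x)]$ is both nondecreasing and nonincreasing in $u\cdot x$. Hence $K$ has only constant outputs, which is case 1. From now on, let $\kappa_1>0$.

By compactness, each nonzero eigenvalue occurs for finitely many $k$. Its eigenspace is the sum of the corresponding $V_k$, and is invariant under every $E_u$. If $N$ is the largest of these indices, then

$$
E_uV_N\subset\mathcal P_N\quad\text{for every }u. \tag{10}
$$

*Step 2: $P$ is spherical.* Let $N\ge1$ be the index in (10) for the eigenvalue $\kappa_1$. Use orthonormal coordinates $(s,y)$ with $s=u\cdot x$. For multi-indices $|\gamma|\le N$, put $m_\gamma(s)=E_u[y^\gamma]$ and $f_\gamma=\Pi_N(s^{N-|\gamma|}y^\gamma)$.

The polynomial $f_\gamma$ differs from $s^{N-|\gamma|}y^\gamma$ by an element of $\mathcal P_{N-1}$. Therefore

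$$
s^{-N}E_uf_\gamma=\sum_{|\delta|\le N}B_{\gamma\delta}(s)\,s^{-|\delta|}m_\delta(s),
$$

where $B(s)$ is a matrix of rational functions tending to the identity as $|s|\to\infty$. By (10), the left side agrees with a rational function that is bounded at infinity. Inverting $B$ over the field of rational functions shows that $m_\delta$ agrees almost everywhere on $I_u$ with a rational function that is $O(|s|^{|\delta|})$ at infinity.

For $|\delta|=1$, the function $m_\delta$ is also a polynomial, because $E_u$ preserves the eigenspace containing $V_1$. It is thus affine. Our normalization then gives $\mathbb E[v\cdot X\mid u\cdot X]=0$ whenever $v\perp u$. As in [18], all tangential derivatives of the characteristic function vanish, so $P$ is rotation invariant. If $\kappa_k=0$ for all $k\ge2$, we are in case 2.

*Step 3: otherwise $P$ is a beta law.* Now (10) holds for some $N\ge2$. For $f\in V_N$, the polynomial $E_uf$ is orthogonal to all polynomials in $u\cdot x$ of degree less than $N$. Hence it is a multiple of the $N$th orthogonal polynomial of $u\cdot X$, whose law does not depend on $u$. It follows that, for $\xi\ne0$,

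$$
\int e^{i\xi\cdot x}f\,dP=H_f(\xi)\,G(\|\xi\|),\qquad H_f(\xi)=\int f(x)(\xi\cdot x)^N\,dP,
$$

where $G$ does not depend on $f$.

Write $z=x_1+ix_2$ and $\zeta=\xi_1+i\xi_2$. By orthogonality of spherical harmonics, $f_1=z^N$ lies in the complexification of $V_N$. So does $f_2=z^{N-2}(\|x\|^2-t_0)$ for a suitable real $t_0$. The Funk–Hecke formula gives

$$
H_{f_1}=c_1\zeta^N,\qquad H_{f_2}=c_2\zeta^{N-2}\|\xi\|^2
$$

with real $c_1,c_2$. These constants are nonzero, because no nonzero element of $V_N$ is orthogonal to all $N$th powers of linear forms. Eliminating $G$ and inverting the Fourier transform gives, with $\theta=c_1/c_2$,

$$
\Delta(f_1p)=\theta\,(\partial_1+i\partial_2)^2(f_2p).
$$

Write $p(x)=q(t)$, where $t=\|x\|^2$. Away from the origin, this distributional identity reads

$$
z^N\big(4tq''+(4N+2d)q'\big)=4\theta z^N\big((t-t_0)q\big)''.
$$

Thus $(\ell q)''+n_0q'=0$ on $(0,\infty)$, where $\ell(t)=t-\theta(t-t_0)$ and $n_0=N-2+d/2>0$.

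The function $q$ is positive on an interval $(0,t_1)$ and vanishes beyond it. Integrating twice, we find that $y(t)=\int_t^{t_1}q$ satisfies $-\ell y'=n_0y$. If $\ell(t_1)\ne0$, then $y(t_1)=0$ forces $y=0$ near $t_1$, which is impossible. Hence $\ell=\ell_1(t_1-t)$ with $\ell_1>0$. Solving the equation gives $q\propto(t_1-t)^a$, where $a=n_0/\ell_1-1>-1$.

*Step 4: the multipliers for a beta law.* Rescale so that $p\propto(1-\|x\|^2)^a$. Let $V_k'$ and $\Pi_k'$ refer to the beta law with exponent $a+1$. Integration by parts gives $\partial_iV_k\subset V'_{k-1}$. Therefore, for polynomial $\phi$,

$$
D(K\nabla\phi)=K'\nabla^2\phi,\qquad K'=\sum_k\kappa_{k+1}\Pi_k'.
$$

Xu's formula [20] states that the reproducing kernel of $V_k'$ is

$$
\frac{k+\nu}{\nu}\int_{-1}^1C_k^\nu\Big(x\cdot y+t\sqrt{1-\|x\|^2}\sqrt{1-\|y\|^2}\Big)\,d\eta(t),
$$

where $\eta$ is the probability measure with density proportional to $(1-t^2)^{a+1/2}$. Taking $y=e_1$ shows that $C_k^\nu(x_1)\in V_k'$.

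Suppose that $K(\mathsf{Opt})\subset\mathsf{Mon}$. For a polynomial $g\ge0$ on $[-1,1]$, take $\phi=\phi(x_1)$ with $\phi''=g$. Then $K'[g(x_1)](e_1)\ge0$. This positive functional of $g$ is integration against a finite positive measure $\sigma$. Evaluating it at $C_k^\nu$ gives (4).

Conversely, assume (4). Let $\sigma_\nu$ be the probability measure with density proportional to $(1-t^2)^{\nu-1/2}$. Suppose first that $d\sigma=g\,d\sigma_\nu$ for a polynomial $g\ge0$ on $[-1,1]$. Gegenbauer orthogonality gives

$$
g=\sum_k\kappa_{k+1}\frac{k+\nu}{\nu}C_k^\nu.
$$

By Xu's formula, the kernel of $K'$ is an average of values of $g$, so it is nonnegative. Measures of this form are weakly dense among finite positive measures. Hence, for every $\sigma$, the operator $K'$ preserves nonnegativity of polynomials on the ball. It follows that $K'\nabla^2\phi$ is symmetric and positive semidefinite for each convex polynomial $\phi$. Lemma A.3 gives $K(\mathsf{Opt})\subset\mathsf{Opt}$.

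*Step 5: sufficiency in cases 1 and 2.* Constant maps are optimal. In case 2, write $p=q(\|x\|^2)$ and put $\tau(x)=\frac12\int_{\|x\|^2}^\infty q\ge0$. For smooth convex $\phi$, integration by parts shows that the matrix of $\Pi_1\nabla\phi$ is

$$
\int\nabla\phi\;x^\top dP=\int\tau\,\nabla^2\phi\,dx\succeq0.
$$

Lemma A.3 completes the proof. ∎

#### Proof of Theorem 4.3

The idea is that a rule with monotone fits must assign the same penalty to equally distributed monotone ridge functions.

By orthogonal invariance, $j(g):=\mathcal J(g\,u)$ does not depend on the unit vector $u$. Define

$$
e_\alpha(h)=\min_g\ \|g-h\|_P^2+\alpha j(g),
$$

and denote the minimizer by $g_\alpha(h)$. We use two standard facts about Moreau envelopes [24]. The function $e_\alpha$ is continuously differentiable with gradient $2(h-g_\alpha(h))$, and $e_\alpha/\alpha\uparrow j$ as $\alpha\downarrow0$.

By uniqueness, $\mathsf F(h\,u)$ is fixed by the orthogonal matrix $O_u=2uu^\top-I$. Hence $\mathsf F(h\,u)=g_\alpha(h)\,u$.

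*Step 1: the value of the regression does not depend on the direction.* Suppose that $\mathsf F(\mathsf{Opt})\subset\mathsf{Mon}$ for a given $\alpha$. Put

$$
U_u(x)=P\{y:u\cdot y\le u\cdot x\}.
$$

This variable is uniform on $[0,1]$ and generates the same $\sigma$-field as $u\cdot x$. Since $p$ and $\Omega$ are bounded, $\|U_u-U_v\|_\infty\le C\|u-v\|$.

Let $u(t)$ be a smooth path on the sphere, and write $U_t=U_{u(t)}$. The path $U_t$ is Lipschitz in $L^2(P)$, so it has a derivative $\dot U_t$ for almost every $t$. At each such $t$, the uniform bound above shows that $G(U_t)$ has derivative $G'(U_t)\dot U_t$ for every $G\in C^2[0,1]$. The integral $\int G(U_t)\,dP$ is constant in $t$. Hence $E_{u(t)}\dot U_t=0$.

Let $H\in C^2[0,1]$ be nondecreasing, and set $h_t=H(U_t)$. Then $h_t\,u(t)$ is optimal, so Lemma A.1 gives $h_t-g_\alpha(h_t)\in\mathcal R_{u(t)}$. Consequently, for almost every $t$,

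$$
\frac d{dt}e_\alpha(h_t)=2\big\langle h_t-g_\alpha(h_t),\,H'(U_t)\dot U_t\big\rangle_P=0.
$$

Thus $e_\alpha(H(U_u))$ does not depend on $u$. By continuity, this extends to every nondecreasing $H\in L^2[0,1]$.

If the theorem fails, Step 1 applies along a sequence $\alpha\downarrow0$. We obtain

$$
j(H(U_u))=j(H(U_v))\quad\text{for all unit }u,v\text{ and all such }H.
$$

*Step 2: comparing a vertex with a facet.* Choose $u$ so that $u\cdot x$ is minimized on $\overline\Omega$ at a single vertex. Let $H$ be the quantile function of $\varepsilon\,u\cdot X$. Since

$$
H(U_u)\,u=\tfrac12(I+O_u)\,\varepsilon\,\mathrm{id},
$$

convexity and invariance give $j(H(U_u))<\infty$. A cap of height $r$ at the vertex has mass $O(r^d)$, so $H(t)-H(0)\ge c\,t^{1/d}$.

Now let $v$ be the inner normal of a facet, and let $r$ be the distance to its hyperplane. For small $r$, we have $U_v\ge c'r$. Hence $H(U_v)=G(r)$ for a continuous function $G$ with $G(r)-G(0)\ge c''r^{1/d}$.

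On the other hand, $j(H(U_v))<\infty$ implies $G\in H^1(0,r_0)$ for some $r_0>0$. The Cauchy–Schwarz inequality then gives $G(r)-G(0)=o(r^{1/2})$. This is a contradiction for $d\ge2$. ∎

#### Proof of Theorem 4.4

By scaling the outputs, assume $\lambda=1$.

**Part 1.** Let $T_*(x)=\operatorname{diag}(1,\frac12,\dots,\frac12)\,x$. Choose an open cube $\mathsf Q\subset\Omega$ with sides parallel to the axes, and a nonzero $v\in C_c^\infty(\mathsf Q)$. Then $T_t$ is optimal for small $t$.

The field $W_t=(\mathsf F(T_t)-T_*)/t$ is the projection of $\nabla v$ onto $(\mathrm{Lip}_1-T_*)/t$. These closed convex sets increase as $t\downarrow0$. Hence $W_t$ converges in $L^2(P)$ to the projection $W$ of $\nabla v$ onto the closure $\mathcal T$ of their union [25]. We claim that

$$
\mathcal T=\{Z\in L^2(P;\mathbb R^d):\ \partial_1Z_1\le0\text{ in distributions on }\Omega\}.
$$

The inclusion of $\mathcal T$ in this set is immediate. Conversely, suppose that $Z$ is smooth, $DZ$ is bounded, and $\partial_1Z_1\le-\delta<0$. The top singular value of $DT_*$ is simple, so, uniformly in $x$,

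$$
\|DT_*+tDZ\|_{\rm op}=1+t\,\partial_1Z_1+O(t^2)\le1
$$

for small $t$. Thus $Z\in\mathcal T$.

Such fields are dense in the displayed set. To see this, first truncate all coordinates of $Z$. Extend them boundedly to $\mathbb R^d$, keeping $Z_1$ nonincreasing on each line parallel to $e_1$. Then mollify and subtract $\delta x_1e_1$. This proves the claim.

The projection onto $\mathcal T$ therefore acts separately on coordinates and on lines parallel to $e_1$. In particular, $W_j=\partial_jv$ for $j\ge2$, and $W_1=0$ on almost every such line that misses the support of $v$.

Suppose that $W$ is curl-free. Then $W_1-\partial_1v$ depends only on $x_1$ in $\mathsf Q$. It vanishes on the lines just described, so it vanishes throughout $\mathsf Q$. Hence $\partial_{11}v\le0$, which is impossible for a nonzero compactly supported $v$.

Curl-free fields form a closed subspace $\mathcal G$ of $L^2(P;\mathbb R^d)$ containing $\mathsf{Opt}$. Therefore

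$$
t^{-1}\operatorname{dist}(\mathsf F(T_t),\mathsf{Opt})\ge\operatorname{dist}(W_t,\mathcal G)\longrightarrow\operatorname{dist}(W,\mathcal G)>0.
$$

Since $T_*$ is feasible, $\|\mathsf F(T_t)-T_t\|_P\le t\|\nabla v\|_P$. Part 1 follows.

**Part 2.** Let $P$ be uniform on the centered ellipsoid with covariance $\Sigma$. The function $\tau(x)=(d+2-x^\top\Sigma^{-1}x)/2$ is nonnegative on $\Omega$, vanishes on its boundary, and has mean one. For $F\in\mathrm{Lip}_1$ and any matrix $N$, integration by parts gives

$$
\int\langle F,Nx\rangle\,dP=\operatorname{tr}(\overline F^\top N\Sigma),\qquad \overline F=\int\tau\,DF\,dP.
$$

As $F$ ranges over $\mathrm{Lip}_1$, the matrix $\overline F$ ranges over all matrices of operator norm at most one.

By the variational inequality for projections, $Rx$ is the fit of $Ax$ if and only if $B=R$ maximizes $\operatorname{tr}(B^\top(A-R)\Sigma)$ over $\|B\|_{\rm op}\le1$. The trace of a matrix equals its nuclear norm exactly when the matrix is symmetric positive semidefinite. The condition is therefore

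$$
S:=R^\top A\Sigma-\Sigma\ \text{ is symmetric and positive semidefinite.} \tag{11}
$$

If (11) holds, then $A^{-1}R=\Sigma(S+\Sigma)^{-1}$ has positive eigenvalues. Hence $\det R=1$, and any real eigenvector $z$ of $A^{-1}R$ satisfies $z^\top Rz>0$. If $R$ were symmetric, then $A^{-1/2}RA^{-1/2}$ would be positive definite, forcing $R=I$. Thus the three conditions are necessary.

Conversely, under these conditions, Lemma A.4 gives $R=A_0\Sigma C$ with all three factors positive definite. Take $A=tA_0$. Then $S=tC^{-1}-\Sigma$, which is positive definite for large $t$. ∎

#### Proof of Corollary 4.5

Optimality follows from Theorem 4.1. The fit solves an elliptic equation with smooth coefficients and bounded right side $\widetilde T_m$. Interior $W^{2,q}$ estimates show that it is continuously differentiable.

For the rate, we use the stability argument of [3]. Write $Y_j=T_0(X_j')$ with i.i.d. $X_j'\sim P$, and let $P_m'$ be their empirical law. The function

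$$
B(x,x')=\phi_0(x)-\phi_0(x')-\langle T_0(x'),x-x'\rangle
$$

differs from $\frac12\|x-T_0(x')\|^2$ by functions of one variable. The optimal coupling therefore also minimizes $\int B$. Since

$$
\frac1{2\lambda}\|x-x'\|^2\le B(x,x')\le\frac\lambda2\|x-x'\|^2,
$$

we obtain $\|\widetilde T_m-T_0\|_P^2\le\lambda^4W_2^2(P,P_m')$.

For $d\ge3$, the empirical measure of a density bounded above and below on a cube has expected squared Wasserstein error $O(m^{-2/d})$ [3]. The same holds on the ball by a bi-Lipschitz change of variables.

Finally, $\mathsf F$ is 1-Lipschitz, and comparison with $T=T_0$ in (1) gives $\|\mathsf F(T_0)-T_0\|_P^2\le\alpha\mathcal J(T_0)\le\alpha d\lambda^2$. Hence

$$
\mathbb E\|\widehat T-T_0\|_P^2\le2\lambda^4\,\mathbb EW_2^2(P,P_m')+2\alpha d\lambda^2\le C_{d,\lambda}\big(m^{-2/d}+\alpha\big).\qquad∎
$$
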